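# On the Limits of Auditing Personalized Prediction: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that asks for personal attributes should repay each group with better accuracy. The smallest such gain is called the *benefit of personalization* (BoP). The main theorem of Monteiro Paes, Long, Ustun and Calmon (2022) bounds the minimax mean-square error of estimating the BoP from $m$ samples in each of $d$ groups. We give a short, self-contained proof of a stronger statement: for all $d,m\ge1$, this error lies between $\varepsilon^2/11$ and $\varepsilon^2$, where $\varepsilon^2=\min\{1,\ln(4d)/m\}$. The lower bound follows from one application of the Cauchy–Schwarz inequality. The upper bound follows from Hoeffding's lemma and Jensen's inequality, once the empirical BoP is shifted by a constant. The proof needs no reduction to testing, no total variation distance and no tail probabilities.

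## 1 Introduction

Adding group attributes to a model can raise its overall accuracy while lowering its accuracy on some of the groups that supplied them (Suriyakumar et al., 2022). An audit must therefore examine the group that gains least. With $k$ binary attributes there are $d=2^k$ groups, and one that is truly harmed is easily lost among many that merely look harmed in the sample.

Monteiro Paes et al. (2022) quantified this difficulty. Their main result, their Theorem 2, states that the minimax mean-square error (MSE) $R^*$ of estimating the BoP satisfies

$$\frac{\ln d-\ln 4}{16m}\ \le\ R^*\ \le\ \frac{\ln d+\ln m+2+\ln 2}{m}\qquad\text{whenever }4\le d\le 2^{m+2}.\tag{1}$$

Their argument combines concentration inequalities with a generalized Le Cam lemma, which reduces the lower bound to a total variation distance between mixtures.

This paper proves (1) directly. Our contributions are as follows.

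1. We obtain the lower bound by computing one second moment and applying Cauchy–Schwarz to the estimator itself.
2. We obtain the upper bound by adding a constant to the empirical BoP. The constant equalizes the bounds on the two exponential moments of the error. Without it, the empirical BoP can violate (1).
3. Using the same parameter $\varepsilon$ in both halves, we determine $R^*$ within a factor of 11. The term $\ln m$ and the restrictions on $d$ disappear.
4. We recover the testing theorem of the same paper from the same second-moment calculation.

The whole proof of the main theorem is Appendix A.

### 1.1 Related Work

**Fair Use and Personalization.** The requirement that each group benefit from its own data is studied by Ustun et al. (2019) and Suriyakumar et al. (2022). The BoP, the sampling model and both minimax problems are due to Monteiro Paes et al. (2022). Cornelis et al. (2025) extend the testing bound to general costs and unequal group sizes. We take our hard distributions, in which one unknown group has a shifted mean, from this line of work. This construction and its second-moment analysis are also standard in signal detection (Ingster and Suslina, 2003).

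**Lower Bounds without Testing.** Applying Cauchy–Schwarz to an estimator and a likelihood ratio goes back to Hammersley (1950) and Chapman and Robbins (1951). It underlies the constrained risk inequalities of Brown and Low (1996) and, for mixtures, of Cai and Low (2011). The last of these is the closest general result to our lower bound. Only its Cauchy–Schwarz step is needed here, and we carry that step out directly.

**Estimating an Extreme Mean.** The bias of the largest empirical mean is analyzed by van Hasselt (2013), and additive corrections for it have been used in Q-learning (Lee et al., 2013). Nguyen et al. (2025) show that the uncorrected estimator has MSE $O(\ln(2d)/m)$. Our use of the convexity of $t\mapsto\cosh\sqrt t$ comes from Dümbgen et al. (2010, proof of Lemma 3.4 in the arXiv version). Applied as it stands, their argument gives $2\ln(2d)/m$, which is too weak for (1). We observe that after a suitable shift the same few lines give $\ln(4d)/m$.

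## 2 Framework

This section fixes the model and identifies the distributions used in the lower bounds. Logarithms are natural.

### 2.1 Preliminaries

There are $d$ groups, indexed by $j\in[d]$. We fix a group-blind classifier $h_0:\mathcal X\to\{0,1\}$ and a personalized classifier $h_g:\mathcal X\times[d]\to\{0,1\}$. The dataset consists of independent pairs $(X_{ji},Y_{ji})$ for $j\in[d]$ and $i\in[m]$. The pairs in group $j$ have an unknown law $P_j$ on $\mathcal X\times\{0,1\}$. We write $P=(P_1,\dots,P_d)$.

### 2.2 The Benefit as a Minimum of Means

The gain on a single sample is

$$B_{ji}=\mathbf 1\{h_g(X_{ji},j)=Y_{ji}\}-\mathbf 1\{h_0(X_{ji})=Y_{ji}\}\in\{-1,0,1\}.$$

**Definition 1** (Benefit of Personalization; Monteiro Paes et al., 2022)**.** Let $\mu_j=\mathbb E B_{j1}$. The BoP is $\gamma=\min_j\mu_j$. The *empirical BoP* is $\min_j\bar B_j$, where $\bar B_j=\frac1m\sum_iB_{ji}$.

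**Disagreement.** For the lower bounds, we assume that each group $j$ has a point $x_j$ with $h_g(x_j,j)\ne h_0(x_j)$. Some such convention is implicit in (1), since identical classifiers give $\gamma\equiv0$ and $R^*=0$. Remark 1 treats every other pair of classifiers.

**Coins.** Given $\mu\in[-1,1]$, let $X=x_j$, and let $Y$ equal $h_g(x_j,j)$ with probability $(1+\mu)/2$ and $h_0(x_j)$ otherwise. The gains in group $j$ are then $\pm1$-valued with mean $\mu$, and they determine that group's data. We say that the group is a *coin of mean $\mu$*.

## 3 Testing for a Benefit

A test $\Psi$ maps the dataset to $\{0,1\}$, with $1$ declaring that all groups benefit. Its worst-case error at threshold $\tau$ is

$$P_e=\sup_{P:\,\gamma<0}\Pr(\Psi=1)+\sup_{P:\,\gamma>\tau}\Pr(\Psi=0).$$

Making either inequality non-strict can only increase $P_e$, so the following bound covers those conventions too.

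**Theorem 1** (Testing Error)**.** *For all $d,m\ge1$, all $\tau\in[-1/2,1/2]$ and every test,*

$$P_e\ \ge\ 1-\frac{(1-\tau^2)^{-m/2}}{2\sqrt d}\ \ge\ 1-\frac{(1+4\tau^2)^{m/2}}{\sqrt d}.\tag{2}$$

The last expression is the bound in Theorem 1 of Monteiro Paes et al. (2022). Second-moment refinements of this kind also appear in Cornelis et al. (2025). We prove (2) in Appendix B for completeness. The estimation result does not use it.

## 4 Estimating the Benefit

We now state the main result and derive (1) from it.

### 4.1 Limits of Estimation

The minimax MSE is

$$R^*=\inf_T\ \sup_P\ \mathbb E\,(T-\gamma)^2,$$

where $T$ ranges over all real-valued measurable functions of the dataset.

**Theorem 2** (Minimax MSE)**.** *Let $d,m\ge1$ and $\varepsilon=\min\{1,\sqrt{\ln(4d)/m}\}$. Then*

$$\frac{\varepsilon^2}{11}\ \le\ R^*\ \le\ \varepsilon^2.\tag{3}$$

The proof is in Appendix A. For the lower bound, an accurate estimator must be near $0$ when all groups are fair coins, and near $-\varepsilon$ when one coin has mean $-\varepsilon$. The likelihood ratio, averaged over the position of that coin, has second moment at most 5. Cauchy–Schwarz then limits how far the estimator's mean can move.

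For the upper bound, we use an asymmetry of the minimum. Any of the $d$ groups can make the empirical BoP too small, but it can be too large only if the worst group is overestimated. A shift turns these weights, $d$ and $1$, into $\sqrt d$ and $\sqrt d$.

### 4.2 Implications of the Limits of Estimation

The following statements are proved in Appendix C.

**Corollary 1** (The Original Bounds)**.** *Both inequalities in (1) hold.*

Monteiro Paes et al. (2022) consider one sample per living person and show that a root-MSE of 5% requires $k\le25$. Theorem 2 locates the limit from both sides.

**Corollary 2** (Number of Attributes)**.** *Let $d=2^k$ and $m=\lfloor 8\times10^9/d\rfloor\ge1$. Then $R^*\le1/400$ if $k\le20$, and $R^*>1/400$ if $k\ge24$.*

One might hope to shorten the proof further by dropping the shift. No analysis of the resulting estimator can give (1).

**Proposition 1** (The Shift Is Needed)**.** *For $m=30$ and $d=2^{32}$, the worst-case MSE of the empirical BoP exceeds the upper bound in (1).*

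**Remark 1** (Arbitrary Classifiers)**.** Suppose that exactly $d'\ge1$ groups have a point of disagreement. Then Theorem 2 holds with $d'$ in place of $d$.

## 5 Final Remarks and Limitations

The minimax MSE of estimating the BoP is $\min\{1,\ln(4d)/m\}$ up to a factor of 11. Each direction rests on a single moment calculation.

**Limitations.** We have not optimized the constants. We keep the original model, with independent samples, equal group sizes and worst-case distributions. The inequalities we use are classical, and our contribution is the shift and the arrangement of the argument. Our comparison with the original proof rests on the account in that paper's main text, and we make no claim about the calculations in its supplement.

**Recommendations.** An auditor who wants a point estimate with small worst-case MSE can use the estimator (6) below. Because it is shifted upward, a positive value should not be read as a certificate of fair use.

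# Supplementary Material

## A Proof of Theorem 2

**Lower bound.** Under $\mathbb E_0$, let every group be a coin of mean $0$, so that $\gamma=0$. Under $\mathbb E_j$, change the mean of coin $j$ to $-\varepsilon$, so that $\gamma=-\varepsilon$. The likelihood ratio of the second law to the first is $L_j=\prod_{i=1}^m(1-\varepsilon B_{ji})$.

Under $\mathbb E_0$, the $L_j$ are independent, with mean $1$ and second moment $(1+\varepsilon^2)^m\le e^{m\varepsilon^2}\le4d$. Their average $L=\frac1d\sum_jL_j$ therefore satisfies

$$\mathbb E_0L^2=1+\frac{\operatorname{Var}_0L_1}{d}\le5.\tag{4}$$

Let $T$ be an estimator with worst-case root-MSE $r<\infty$. Then $\mathbb E_0T^2\le r^2$, and $\mathbb E_0[L_jT]=\mathbb E_jT\le r-\varepsilon$ for each $j$. Averaging over $j$ and applying Cauchy–Schwarz gives

$$\varepsilon-r\ \le\ -\mathbb E_0[LT]\ \le\ \sqrt5\,r.\tag{5}$$

Hence $r^2\ge\varepsilon^2/(1+\sqrt5)^2\ge\varepsilon^2/11$.

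**Upper bound.** If $\varepsilon=1$, take $T=0$. Otherwise $e^{m\varepsilon^2}=4d$. Put $\lambda=m\varepsilon$ and

$$T=\min_j\bar B_j+\frac{\ln d}{2\lambda}.\tag{6}$$

Fix $P$. Write $W=T-\gamma$ and $\xi_j=\bar B_j-\mu_j$, and number the groups so that $\mu_1=\gamma$. Then $\min_j\xi_j\le\min_j\bar B_j-\gamma\le\xi_1$, so

$$2\cosh(\lambda W)\ \le\ \sqrt d\,e^{\lambda\xi_1}+\frac1{\sqrt d}\sum_{j=1}^de^{-\lambda\xi_j}.\tag{7}$$

Hoeffding's (1963) lemma states that $\mathbb Ee^{t(B-\mathbb EB)}\le e^{t^2/2}$ for every real $t$ and every random variable $B\in[-1,1]$. (The logarithm of the left side and its derivative vanish at $t=0$. Its second derivative is the variance of $B$ under a tilted law, which is at most $1$.) Taking $t=\pm\varepsilon$ and multiplying over the $m$ samples gives

$$\mathbb Ee^{\pm\lambda\xi_j}\le e^{m\varepsilon^2/2}=2\sqrt d.$$

So the right side of (7) has mean at most $2d+2d=e^{\lambda\varepsilon}$.

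The function $u\mapsto\cosh\sqrt u=\sum_{n\ge0}u^n/(2n)!$ is convex on $[0,\infty)$. With $r=\sqrt{\mathbb EW^2}$, Jensen's inequality yields

$$e^{\lambda r}\ \le\ 2\cosh(\lambda r)\ \le\ \mathbb E\,[2\cosh(\lambda W)]\ \le\ e^{\lambda\varepsilon}.$$

Hence $r\le\varepsilon$. ∎

## B Proof of Theorem 1

If $\tau<0$, coins of mean $\tau/2$ satisfy both hypotheses, so $P_e\ge1$.

If $\tau\ge0$, choose $a\in(\tau,1)$ and $b\in(-1,0)$. Repeat the construction of Appendix A with means $a$ and $b$ in place of $0$ and $-\varepsilon$. Now $L_j=\prod_i(1+bB_{ji})/(1+aB_{ji})$. Under $\mathbb E_0$, each factor has mean $1$ and second moment

$$v=\sum_{s=\pm1}\frac{(1+bs)^2}{2(1+as)}=1+\frac{(a-b)^2}{1-a^2}.$$

Thus $\operatorname{Var}_0L\le v^m/d$. Since $|\Psi-\frac12|=\frac12$, Cauchy–Schwarz gives

$$P_e\ \ge\ \mathbb E_0[L\Psi]+\mathbb E_0[1-\Psi]=1+\mathbb E_0\big[(L-1)(\Psi-\tfrac12)\big]\ \ge\ 1-\frac{v^{m/2}}{2\sqrt d}.$$

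Letting $a\downarrow\tau$ and $b\uparrow0$ sends $v$ to $1/(1-\tau^2)$, which proves the first inequality in (2). The second holds because $(1-\tau^2)(1+4\tau^2)\ge1$ for $|\tau|\le1/2$. ∎

## C Proofs for Section 4.2

**Proof of Corollary 1.** If $d\le2^{m+2}$, then $\ln(d/4)/m\le\ln2<1$. Hence

$$\frac{\ln(d/4)}m\ \le\ \varepsilon^2\ \le\ \frac{\ln d+2\ln2}{m}\ \le\ \frac{\ln d+\ln m+2+\ln2}{m},$$

and (3) implies (1). ∎

**Proof of Corollary 2.** The quantity $\varepsilon$ is nondecreasing in $k$. At $k=20$ we have $m=7629$ and $\varepsilon^2=22\ln2/7629<1/400$. At $k=24$ we have $m=476$ and $\varepsilon^2/11=26\ln2/5236>1/400$. ∎

**Proof of Proposition 1.** Let every group be a fair coin, so that $\gamma=0$. With probability $1-(1-2^{-30})^{2^{32}}\ge1-e^{-4}>0.98$, some group has all its gains equal to $-1$. On that event the empirical BoP is $-1$, so its MSE exceeds $0.98$. The upper bound in (1) equals $(33\ln2+\ln30+2)/30<0.95$. ∎

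**Proof of Remark 1.** Assume $d'<d$. The other groups have zero gain, so $\gamma=\min\{0,\gamma'\}$, where $\gamma'$ is the BoP of the $d'$ groups. For the upper bound, use $\min\{0,T'\}$, where $T'$ is the estimator of $\gamma'$ from Appendix A. Its error is at most $|T'-\gamma'|$. For the lower bound, give the other groups fixed point masses and apply Appendix A to the $d'$ groups. The BoP is still $0$ under $\mathbb E_0$ and $-\varepsilon$ under each $\mathbb E_j$. ∎
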